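# Lyapunov Exponents and the Level Cost of Encrypted Polynomial Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coordinator that updates an encrypted state spends multiplicative levels and must refresh the state when they run out. Current designs charge each cycle according to the algebraic form of the update. We show that the optimal charge is set by the dynamics. Consider a polynomial recursion that maps a compact convex region into its interior, and let $\lambda$ be its worst-case Lyapunov exponent in bits per cycle. The least depth of an arithmetic circuit that reproduces $T$ cycles to a fixed small accuracy is $\max(\lambda,0)\,T+o(T)$, and circuits of polynomial size attain it. If $\lambda<0$, accuracy $\varepsilon$ takes $\log_2\log_2(1/\varepsilon)+O(1)$ levels for any number of cycles. For long horizons this is optimal up to the additive constant whenever the equilibrium depends non-polynomially on a constant input along some segment. Finally, suppose a closed loop with a polynomial controller contracts in a quadratic norm on a region that it keeps with a margin, and the agents upload the commands they apply. Then, under small bounded flooding noise, the loop runs forever at the same depth with no refresh, even if the controller is unstable on its own. The results are asymptotic, with constants that depend on the system.

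## 1 Introduction

A cloud steers a fleet without seeing its states. It holds an encrypted estimate, updates it from encrypted uploads and returns encrypted commands. Under the CKKS scheme [2] each multiplication on the way uses up a level. Levels are restored by bootstrapping, here called a refresh.

Damera, Charitidou, Zoulkarni and Baras [1] showed how far this one resource reaches into the design. The levels spent per cycle fix the refresh interval and the ring dimension, and these fix the control period. In their satellite example the estimate spends five levels per cycle and is refreshed every third cycle. The refresh takes 44 s of a 65 s period and accounts for nearly all of the mission's failure probability.

The count of five comes from evaluating the update as written, so it depends on the degree of the vector field and the stages of the integrator. Stability plays no part in it. Yet the closed loop needs the estimate only to some accuracy, and any circuit that reaches that accuracy will do. We ask how many levels the best circuit needs, and whether it needs a refresh at all.

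The contributions are three theorems.

1. **The level rate** (Theorem 1). For a polynomial recursion on a convex trapping region, the optimal number of levels per cycle is asymptotically the positive part of its worst-case Lyapunov exponent. The lower bound holds for every arithmetic circuit, and circuits of polynomial size match it.
2. **The contracting case** (Theorem 2). With a negative exponent, $\log_2\log_2(1/\varepsilon)+O(1)$ levels serve every horizon, with work polylogarithmic in $1/\varepsilon$. A non-polynomial equilibrium map forces this depth. A second circuit uses $O(\log(1/\varepsilon))$ bits of precision summed over all its levels. This sum sets the ciphertext modulus, and a single multiplication already needs $\log_2(1/\varepsilon)$ bits.
3. **Closed loops without refresh** (Theorem 3). A one-cycle contraction certificate in a quadratic norm, the form computed in [1], gives the same costs for any polynomial controller when the applied commands are uploaded and the flooding is small. We assume neither that the controller is stable nor that it has an observer.

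## 2 Related Work

**Encrypted dynamic control.** Schlor and Allgöwer [3] analyse refreshes in linear loops, and [1] does so for polynomial ones. Jung et al. [4] propagate a Carleman lifting of a nonlinear controller at an average of 1.5 levels per update, with periodic re-lifting and bootstrapping. In these designs the levels spent grow linearly with time, however stable the controller is.

A second line of work computes each command from a window of past inputs and re-encrypted commands. It covers linear controllers [5] and nonlinear ones in observable canonical form [6]. The closest result to ours is that of Hong et al. [7]. They assume a stable observer for the controller and compose it over the window. For an exponentially stable polynomial observer this takes $O(\log(1/\varepsilon))$ levels. They name the relaxation of the observer assumption as future work. Theorem 2 lowers the depth exponentially, to its optimal value, and Theorem 3 replaces the observer assumption by a closed-loop certificate. Polynomial approximation of systems with fading memory goes back to Boyd and Chua [8].

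**The complexity of iteration.** Kung [9] used degree growth to show that exact evaluation of a nonlinear recurrence admits only a constant parallel speedup. Lyapunov exponents have since been tied to the working precision of interval maps [10] and to the conditioning of Newton's method applied to a whole trajectory [11]. Each Newton step in [11] uses a scan of logarithmic depth, and the obstruction for chaotic systems concerns that optimization approach. Oscillation of iterated maps also gives depth separations for neural networks [12]. We know of no earlier characterization of the optimal multiplicative depth. In form, Theorem 1 resembles the data-rate theorem [13], with levels in place of transmitted bits.

**Techniques.** Our lower bound selects a trajectory in the manner of Pliss's lemma [14] and passes from linear to nonlinear growth by a standard instability argument, as in [15]. Lemma 7 combines Carleman linearization [16] with repeated squaring. General depth reduction [17] gives multiplicative depth $O(\log D)$ for degree $D$, whereas we need the leading constant one. Our second circuit is the inverse-free Newton iteration of Ulm [18] with the usual doubling of precision [19]. The closed-loop proof passes through incremental detectability in the sense of Sontag and Wang [20].

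## 3 Setting

### 3.1 The retained recursion

Logarithms are to base two. The norm $\|\cdot\|$ is the maximum norm on real or complex vectors, or its induced matrix norm. The coordinator must reproduce
$$\xi_{k+1}=F(\xi_k,y_k),\qquad \xi_k\in\Xi\subset\mathbb R^n,\quad y_k\in Y\subset\mathbb R^{n_y},\tag{1}$$
where $F$ is polynomial of degree $d$ and $y_k$ collects the uploads of cycle $k$. Write $\Phi_t$ for the map $(\xi_0,y_0,\dots,y_{t-1})\mapsto\xi_t$. Along a trajectory put $J_k=\partial_\xi F(\xi_k,y_k)$ and $J_{t,s}=J_{t-1}\cdots J_s$.

**Assumption 1 (Trapping region).** The sets $\Xi$ and $Y$ are nonempty and compact, $\Xi$ is convex, and $F(\Xi\times Y)\subset\operatorname{int}\Xi$.

Let $S_t$ be the maximum of $\|J_{t,0}\|$ over all trajectories. Since $S_{t+s}\le S_tS_s$, the *worst-case Lyapunov exponent*
$$\lambda=\lim_{t\to\infty}\tfrac1t\log S_t=\inf_{t\ge1}\tfrac1t\log S_t\in[-\infty,\infty)$$
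exists. We write $\lambda^+=\max(\lambda,0)$. For every $\mu>\lambda$ there is $C_\mu\ge1$ such that, on all trajectories,
$$\|J_{t,s}\|\le C_\mu2^{\mu(t-s)}.\tag{2}$$

### 3.2 Encrypted computation

A *circuit* combines inputs and real constants by additions, subtractions and multiplications. Its *size* is the number of gates. Its *depth*, or number of levels, is the largest number of multiplications on a path.

Products by constants count, so the constants may be encrypted, as in [1]. Rotations only move values and a refresh is meant to preserve them, so neither changes the polynomial that a circuit computes. A circuit of depth $L$ has degree at most $2^L$. Conversely, a polynomial of degree $D$ can be evaluated monomial by monomial in depth $\lceil\log(D+1)\rceil$.

To account for encryption errors, arrange the gates in levels $1,\dots,L$, with at most one multiplication per level on any path. A *schedule* is a sequence $p_1\le\dots\le p_L$. Under a schedule, every product and every read of an input or constant on level $\ell$ suffers an arbitrary complex error of modulus at most $2^{-p_\ell}$. Additions are exact. The *total precision* is $\sum_\ell p_\ell$.

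Total precision is what the modulus pays for. In CKKS with ring dimension $N$, level $\ell$ runs at a power-of-two scale $\Delta_\ell=2^{p_\ell}N^{O(1)}$ and consumes $\log\Delta_\ell$ bits of modulus. A value moves to the next scale by an exact integer multiplication. Uploads are encrypted at scale $\Delta_L$ and rescaled when read. For bounded outputs the modulus thus has $\sum_\ell p_\ell+O(p_L+L\log N)$ bits.

**The problem.** Determine $L^\star(T,\varepsilon)$, the least depth of a circuit that, in exact arithmetic, is within $\varepsilon$ of $\Phi_T$ on $\Xi\times Y^T$. A circuit that is correct under a schedule is correct with zero errors, so lower bounds on $L^\star$ apply to it too.

## 4 The Level Cost of a Recursion

Proofs are in the appendices. Constants may depend on the system. They never depend on $T$, and they depend on $\varepsilon$ only where $\varepsilon$ is declared fixed.

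### 4.1 Levels per cycle

**Theorem 1 (The level rate).** *Let Assumption 1 hold.*

*(a) For every fixed $\varepsilon>0$ there are circuits of depth at most $\lambda^+T+o(T)$ and size $T^{O(n)}$ that are within $\varepsilon$ of $\Phi_T$ on $\Xi\times Y^T$ in exact arithmetic.*

*(b) If $\lambda>0$, there are $\varepsilon_0>0$ and $C$ such that $L^\star(T,\varepsilon)\ge\lambda T-C$ for all $T\ge1$ and $\varepsilon\le\varepsilon_0$.*

*Hence, for every sufficiently small fixed $\varepsilon$,*
$$\lim_{T\to\infty}\frac{L^\star(T,\varepsilon)}{T}=\lambda^+ .$$

The lower bound holds even if only the initial state is encrypted. For the upper bound, a rough trajectory is computed at the rate $\lambda^+$ and corrected to high accuracy at widely spaced times. Each correction takes only $O(\log T)$ levels.

As an illustration, let $F$ be an integrator step of length $h$ that satisfies Assumption 1, with $\|J_k\|\le1+ch$. Then $\lambda\le ch/\ln2$. The optimal number of levels per unit of time is therefore at most $c/\ln 2$, whatever the period, the degree of the field and the number of stages.

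### 4.2 Contracting recursions

**Definition 1 (Window circuits).** A set $\mathcal T$ of finite trajectories of (1) *has window circuits* if, for every $T$ and every $\varepsilon\le1/4$, there are circuits A and B with the following properties. Under its schedule, each returns $\xi_T$ within $\varepsilon$ on every trajectory of $T$ cycles in $\mathcal T$. Each reads only the last $W=O(\log(1/\varepsilon))$ uploads, and reads $\xi_0$ only if $T<W$. Their costs are at most the following.

| Circuit | Depth | Size | Total precision |
|---|---|---|---|
| A | $\log\log\frac1\varepsilon+O(1)$ | polynomial in $\log\frac1\varepsilon$, of degree $O(n)$ | $O(\log\frac1\varepsilon\,\log\log\frac1\varepsilon)$ |
| B | $O(\log\log\frac1\varepsilon)$ | $O(\log^3\frac1\varepsilon\,\log\log\frac1\varepsilon)$ | $O(\log\frac1\varepsilon)$ |

A window circuit takes only fresh ciphertexts, so it can be evaluated in every cycle without a refresh.

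When $\lambda<0$, a power of $F(\cdot,y)$ is a contraction of $\Xi$. Each constant input $y$ then has a unique equilibrium $\xi^\star(y)\in\Xi$.

**Theorem 2 (Depth under contraction).** *Let Assumption 1 hold with $\lambda<0$.*

*(a) The set of all finite trajectories has window circuits. The total precision of circuit B is at most*
$$\bigl(8\lceil\log(d+1)\rceil+12\bigr)\log\tfrac1\varepsilon+O\bigl((\log\log\tfrac1\varepsilon)^2\bigr).$$

*(b) Suppose $Y$ contains a segment on which $\xi^\star$ is not a polynomial. Then there is $C$ such that, for all $\varepsilon\le1/4$ and $T\ge C\log(1/\varepsilon)$,*
$$\bigl|L^\star(T,\varepsilon)-\log\log\tfrac1\varepsilon\bigr|\le C .$$

Part (b) applies, for example, to $F=\xi^2/4+y$ on $[-1,1]\times[-\frac12,\frac12]$, where $\xi^\star(y)=2-2\sqrt{1-y}$. Some such hypothesis is needed, since a linear recursion has depth one at every horizon. The contraction rate enters neither the leading term of the depth nor that of the total precision.

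## 5 Closed-Loop Guarantee

### 5.1 Assumptions

A stabilizing controller can have $\lambda>0$ when driven by its measurements alone. The agents of [1] also upload the commands they applied, and we now use this information. The exact loop is
$$x_{k+1}=f(x_k,u_k,w_k),\quad y_k=g(x_k,u_k,w_k),\quad \xi_{k+1}=F_0(\xi_k,y_k),\quad u_k=H(\xi_k).\tag{3}$$
The exogenous signal $w_k$ ranges over a set $\mathcal W$. It may contain disturbances, noise, references and the cycle index. The one-cycle map is
$$G_w(x,\xi)=\bigl(f(x,H(\xi),w),\ F_0(\xi,g(x,H(\xi),w))\bigr).$$

**Assumption 2 (Closed-loop certificate).** The maps $F_0$ and $H$ are polynomial, and $X$ and $\Xi$ are compact. Let $U$ be a closed ball containing the unit neighbourhood of $H(\Xi)$. On $X\times U\times\mathcal W$, the maps $f$ and $g$ are continuously differentiable in $u$, and $g$, $\partial_uf$ and $\partial_ug$ are bounded. There are $P\succ0$ and $\gamma<1$ such that every $G_w$ is $\gamma$-Lipschitz on $X\times\Xi$ in the norm $\|z\|_P=(z^\top Pz)^{1/2}$.

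In the loop of [1], $x$ and $\xi$ are the true and estimated formation errors, and $y_k$ is the upload that follows the command $u_k$. The plant in (3) need not be polynomial, and Assumption 1 is not required.

### 5.2 Deviation bound

In the encrypted loop the coordinator releases $\tilde u_k$, whose real part is taken at decryption. The agents apply $u_k=\tilde u_k+\zeta_k$, where $\zeta_k$ is the flooding noise, and upload $(y_k,u_k)$. Both loops have the same initial state and the same $w_k$.

**Theorem 3 (No refresh).** *Let Assumption 2 hold and fix a margin $\rho>0$. There are $\nu_0\in(0,1/4]$ and $C$ with the following property. For every $\varepsilon\le\nu_0$, the coordinator can compute $\tilde u_k$ from the last $W=O(\log(1/\varepsilon))$ uploads, together with $\xi_0$ while $k<W$, at the costs of either row of Definition 1. The circuits do not depend on the initial state or on the sequence $(w_k)$.*

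*Suppose the exact trajectory stays at $P$-distance at least $\rho$ from the complement of $X\times\Xi$, and $\|\zeta_k\|\le\bar\zeta\le\nu_0$ for all $k$. Then, for all errors that the schedule allows,*
$$\|x^{\mathrm{enc}}_k-x_k\|\le C(\varepsilon+\bar\zeta)\qquad\text{for all }k\ge0 .$$

**Remark (Why the certificate suffices).** Suppose two controller trajectories explain the same measurements and commands. Then both close the loop with the same plant trajectory, and the certificate makes them converge to each other. Recent uploads therefore determine the controller's state up to a small error. The proof turns this into a rough estimate of constant depth, which the circuits of Theorem 2 then correct.

## 6 The Design Rule

Let $L'$ be the number of levels available to the retained state between refreshes. The rule of [1] allows $\lfloor L'/d_{\mathrm{ret}}\rfloor$ cycles, where $d_{\mathrm{ret}}$ is the depth of one update. The best that any circuit allows at accuracy $\varepsilon$ is
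$$T_{\max}(L')=\sup\{T:\ L^\star(t,\varepsilon)\le L'\text{ for all }t\le T\}.$$

**Corollary 4 (The longest refresh interval).** *Let Assumption 1 hold, fix a sufficiently small $\varepsilon$, and let $L'\to\infty$. If $\lambda>0$, then $T_{\max}(L')\sim L'/\lambda$. If $\lambda=0$, then $T_{\max}(L')/L'\to\infty$. If $\lambda<0$, then $T_{\max}(L')=\infty$ once $L'\ge\log\log(1/\varepsilon)+C$.*

This follows directly from Theorems 1 and 2(a). Under Theorem 3, the time, error and failure probability of the refresh all leave the design. Flooding remains. If it is bounded by a multiple $c_{\mathrm{fl}}\ge1$ of the released error, a small tolerance $\tau$ takes $\log\log(c_{\mathrm{fl}}/\tau)+O(1)$ levels. For Gaussian flooding, the bound holds up to the first cycle with $\|\zeta_k\|>\bar\zeta$.

**Scope.** The circuits save levels by performing more products. The constants include the cost of the rough estimate, which in Theorem 3 comes from Weierstrass approximation and may grow very quickly with the dimension. We have not implemented the circuits and do not claim a shorter period at the parameters of [1].

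Theorem 1 counts levels and does not bound precision. The lower bounds concern the reproduction of a given recursion by arithmetic circuits. They do not cover non-polynomial operations such as functional bootstrapping.

## 7 Conclusion

On a convex trapping region, the levels that a polynomial recursion must spend per cycle are given by the positive part of its worst-case Lyapunov exponent. When the exponent is negative, a depth doubly logarithmic in the accuracy serves for all time. With uploaded commands and small flooding, a quadratic contraction certificate for the closed loop gives the same depth. The certificate that bounds the effect of a refresh thus also shows that the refresh can be removed.

Two questions remain open: the order of the $o(T)$ term when $\lambda=0$, and the problem sizes at which window circuits become faster than bootstrapping.

## References

1. S. S. Damera, M. Charitidou, A. Zoulkarni, J. S. Baras. Control and cryptosystem co-design for encrypted nonlinear multi-agent coordination. arXiv:2606.07375, 2026.
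2. J. H. Cheon, A. Kim, M. Kim, Y. Song. Homomorphic encryption for arithmetic of approximate numbers. ASIACRYPT, 2017.
3. S. Schlor, F. Allgöwer. Bootstrapping guarantees: Stability and performance analysis for dynamic encrypted control. *IEEE Control Syst. Lett.* 8, 2024.
4. S. Jung et al. Computationally efficient nonlinear encrypted dynamic control with fully homomorphic encryption. arXiv:2612.06742, 2026.
5. K. Teranishi, T. Sadamoto, K. Kogiso. Input-output history feedback controller for encrypted control with leveled fully homomorphic encryption. *IEEE Trans. Control Netw. Syst.* 11, 2024.
6. J. Kim, F. Farokhi, I. Shames, H. Shim. Toward nonlinear dynamic control over encrypted data for infinite time horizon. arXiv:2110.06270, 2021.
7. D. Hong, D. Song, M. Jeong, J. Kim. ARX-implementation of encrypted nonlinear dynamic controllers using observer form. arXiv:2512.21244, 2025.
8. S. Boyd, L. O. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Trans. Circuits Syst.* 32, 1985.
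9. H. T. Kung. New algorithms and lower bounds for the parallel evaluation of certain rational expressions and recurrences. *J. ACM* 23, 1976.
10. C. Spandl. Computational complexity of iterated maps on the interval. arXiv:1003.6036, 2010.
11. X. Gonzalez, L. Kozachkov, D. M. Zoltowski, K. L. Clarkson, S. Linderman. Predictability enables parallelization of nonlinear state space models. arXiv:2508.16817, 2025.
12. V. Chatziafratis, S. G. Nagarajan, I. Panageas, X. Wang. Depth-width trade-offs for ReLU networks via Sharkovsky's theorem. ICLR, 2020.
13. S. Tatikonda, S. Mitter. Control under communication constraints. *IEEE Trans. Autom. Control* 49, 2004.
14. V. A. Pliss. On a conjecture of Smale. *Differ. Uravn.* 8, 1972.
15. Y. Guo, W. Strauss. Instability of periodic BGK equilibria. *Comm. Pure Appl. Math.* 48, 1995.
16. T. Carleman. Application de la théorie des équations intégrales linéaires aux systèmes d'équations différentielles non linéaires. *Acta Math.* 59, 1932.
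17. L. Valiant, S. Skyum, S. Berkowitz, C. Rackoff. Fast parallel computation of polynomials using few processors. *SIAM J. Comput.* 12, 1983.
18. S. Ulm. On iterative methods with successive approximation of the inverse operator. *Izv. Akad. Nauk Est. SSR* 16, 1967.
19. R. P. Brent. Fast multiple-precision evaluation of elementary functions. *J. ACM* 23, 1976.
20. E. D. Sontag, Y. Wang. Output-to-state stability and detectability of nonlinear systems. *Systems Control Lett.* 29, 1997.
21. E. W. Cheney. *Introduction to Approximation Theory.* McGraw-Hill, 1966.
22. R. A. DeVore, G. G. Lorentz. *Constructive Approximation.* Springer, 1993.
23. T. Ransford. *Potential Theory in the Complex Plane.* Cambridge University Press, 1995.

## Appendix A: Three Lemmas

We use four classical facts [21–23].

- **Bernstein.** A real polynomial $p$ of degree $D$ that is bounded by $M$ on $[-r,r]$ satisfies $|p'(s)|\le DM/\sqrt{r^2-s^2}$ for $|s|<r$. If $r=1$, then also $|p(s)|\le M(2|s|+1)^D$ for all complex $s$.
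- **Jackson.** If $f\in C^q[-R,R]$ and $D\ge2q$, some polynomial of degree at most $D$ is within $(\pi R/D)^q\sup|f^{(q)}|$ of $f$.
- **De la Vallée Poussin.** There is a linear operator on $C[-R,R]$ of norm at most 3 that fixes polynomials of degree at most $D$ and returns polynomials of degree below $2D$.
- **Two constants.** Let $\Omega$ be an open disc, $K\subset\Omega$ a nondegenerate closed segment and $K'\subset\Omega$ compact. There is $\vartheta\in(0,1)$ such that every bounded holomorphic $g$ on $\Omega$ satisfies $\sup_{K'}|g|\le(\sup_K|g|)^\vartheta(\sup_\Omega|g|)^{1-\vartheta}$.

**Lemma 5 (Complex neighbourhood).** *Let Assumption 1 hold and let $\mu>\lambda^+$. There is $r\in(0,1]$ such that, for all $t\le a$, a complex perturbation of norm at most $\varrho=r2^{-\mu a}$ of a point of $\Xi\times Y^t$ changes $\Phi_t$ by at most 1.*

*Proof.* Let $h_j$ be the change of the state at cycle $j$. While $\|h_j\|\le1$, we have $h_{j+1}=J_jh_j+e_j$ with $\|e_j\|\le c(\varrho+\|h_j\|^2)$, where $c$ depends only on $F,\Xi,Y$. Choose $\mu'\in(\lambda^+,\mu)$ and set
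$$C=C_{\mu'}\Bigl(1+\frac{2c}{2^{\mu-\mu'}-1}\Bigr),\qquad r=C^{-2}.$$
We show by induction that $\|h_t\|\le C2^{\mu t}\varrho$, which is at most 1. If this holds for $j<t$, then $\|h_j\|^2\le2^{\mu j}\varrho$, so $\|e_j\|\le2c\,2^{\mu j}\varrho$. By (2),
$$\|h_t\|\le C_{\mu'}2^{\mu't}\varrho+\sum_{j<t}C_{\mu'}2^{\mu'(t-j)}\,2c\,2^{\mu j}\varrho\le C2^{\mu t}\varrho .\qquad\square$$

**Lemma 6 (Degree reduction).** *Let $K\subset[-R+1,R-1]^m$ be compact and nonempty, and let $0<\varrho,\delta\le1\le M$. Let $g$ be a real polynomial bounded by $M$ on the complex $\varrho$-neighbourhood of $K$. Then some real polynomial of degree $O\bigl(R\varrho^{-1}(m+\log(M/\delta))\bigr)$ in each variable is within $\delta$ of $g$ on the real $\varrho/4$-neighbourhood of $K$. The implied constant is absolute.*

*Proof.* Put $q=\lceil\log(2\cdot3^mM/\delta)\rceil$. Convolve the indicator of the real $\varrho/2$-neighbourhood of $K$ with $q+1$ uniform densities on the centred cube of half-width $\varrho/(4(q+1))$. The resulting cutoff $\chi$ equals 1 within distance $\varrho/4$ of $K$ and vanishes beyond $3\varrho/4$. Placing each derivative on a different density shows that $\chi\in C^q$ and $|\partial_i^j\chi|\le(4(q+1)/\varrho)^j$ for $j\le q$.

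On the support of $\chi$, Cauchy's estimate gives $|\partial_i^jg|\le M(4q/\varrho)^j$ for $j\le q$. By Leibniz's rule,
$$|\partial_i^q(\chi g)|\le M(16q/\varrho)^q .$$
Take $D=\lceil32\pi Rq/\varrho\rceil$. By Jackson's theorem, on every coordinate line of $[-R,R]^m$ the function $\chi g$ is within $M2^{-q}$ of a polynomial of degree $D$. The de la Vallée Poussin operator in one variable therefore changes $\chi g$ by at most $4M2^{-q}$. Applying it in all $m$ variables gives a polynomial with error at most $\sum_{i<m}3^i\cdot4M2^{-q}\le\delta$. $\square$

**Lemma 7 (Correction by squaring).** *Let $m\ge2$ be a power of two. Let $\varphi_1,\dots,\varphi_m:\mathbb R^n\to\mathbb R^n$ be polynomial maps of degree at most $D$, where $D\ge1$. Suppose that in each component the absolute values of the coefficients sum to at most $1/2$. Let $\|h_0\|\le1$ and $h_k=\varphi_k(h_{k-1})$. A circuit of depth $\log m$ and size $(Dm)^{O(n)}$, whose only inputs are the coefficients, returns $h_m$ within $2^{-m}$.*

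*Proof.* All $\|h_k\|\le1$. Write the $i$th component of $\varphi_k$ as $\sum_\sigma c_{k,i,\sigma}h^\sigma$.

Define a finite set $\mathcal S$ of states. It contains a sink $\star$ of value 1. It also contains the triples $(k,\alpha,\beta)$ with $0\le k\le m$ and multi-indices $\alpha\ne0$ and $\beta$ such that $|\alpha|+|\beta|\le Dm$, where $\beta=0$ if $k=0$. Such a triple has value $h_k^\alpha h_{k-1}^\beta$. Every value lies in $[-1,1]$.

Define a matrix $A$ on $\mathcal S$ that substitutes for one factor at a time. Let $k\ge1$ and $|\alpha|+|\beta|\le Dm-D+1$, and let $i$ be the first index with $\alpha_i>0$. For each $\sigma$, the row of $(k,\alpha,\beta)$ has the entry $c_{k,i,\sigma}$ in the column
$$\begin{cases}(k,\alpha-e_i,\beta+\sigma)&\text{if }\alpha\ne e_i,\\ (k-1,\beta+\sigma,0)&\text{if }\alpha=e_i\text{ and }\beta+\sigma\ne0,\\ \star&\text{otherwise.}\end{cases}$$
Set $A_{\star\star}=1$ and all remaining entries to zero. In the rows just defined, including that of the sink, the vector $V$ of values satisfies $(AV)_s=V_s$.

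Start from $s_0=(m,e_i,0)$. A step lowers $k$ by at most one and raises the degree by at most $D-1$. Every state reached in fewer than $m$ steps therefore has one of the defined rows, and
$$h_{m,i}=(A^mV)_{s_0}=(A^m)_{s_0\star}+\sum_{s\ne\star}(A^m)_{s_0s}V_s .$$
A walk that does not end in the sink has never visited it, and all other rows have absolute sum at most $1/2$. The last sum is thus at most $2^{-m}$ in modulus. The circuit squares $A$ a total of $\log m$ times and returns $(A^m)_{s_0\star}$. Each entry of $A$ is a coefficient, 0 or 1, and $|\mathcal S|\le(m+1)(Dm+1)^{2n}+1$. $\square$

For a longer recursion we apply the lemma to its last $m$ maps. A shorter recursion that starts from $h_0=0$ is padded at the front with zero maps.

## Appendix B: Proof of Theorem 1

### B.1 The upper bound

Fix $\mu>\lambda^+$ and let $T$ be large. Let $\Xi_1$ be the real unit neighbourhood of $\Xi$. Let $K\ge2$ bound the absolute sum of the nonconstant Taylor coefficients of each component of $F(\cdot,y)$, at every point of $\Xi_1$ and for every $y\in Y$. Then $F(\cdot,y)$ is $K$-Lipschitz on $\Xi_1$. Set
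$$b=\lceil(\log T)^2\rceil,\qquad a=\lceil(\log b)^2\rceil,\qquad\delta=(16K^2)^{-b},\qquad\eta=\min(\varepsilon,\delta)(2K)^{-T}.$$
Divide the cycles into blocks of length $b$, the last possibly shorter. Consider one block and number its cycles from zero. Suppose we hold $\hat\xi_0$ within $\delta$ of the true state $\xi_0$.

*Rough trajectory.* Put $\varrho=r2^{-\mu a}$. For each $t\le a$, Lemmas 5 and 6 give a polynomial map $\pi_t$ within $\delta$ of $\Phi_t$ on the real $\varrho/4$-neighbourhood of $\Xi\times Y^t$. It has $O(a)$ variables and degree $O(2^{\mu a}b)$ in each. Its depth is therefore $\mu a+O(\log b)$ and its size is $2^{O(a^2)}=T^{o(1)}$. Compute
$$\hat\xi_{ja+t}=\pi_t(\hat\xi_{ja},y_{ja},\dots,y_{ja+t-1}),\qquad1\le t\le a,$$
in parallel over $t$ and in sequence over $j$. By induction,
$$\|\hat\xi_t-\xi_t\|\le(t+1)K^t\delta\le(8K)^{-b}\qquad(t\le b).$$
Since $a=o(b)$, this is below $\varrho/4$, so each $\pi_t$ is used on its domain.

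*Correction.* Put $s_t=(8K)^{t-b}$ and $h_t=(\Phi_t(\hat\xi_0,y)-\hat\xi_t)/s_t$. Then $h_0=0$ and $h_t=\varphi_t(h_{t-1})$, where
$$\varphi_t(h)=\bigl[F(\hat\xi_{t-1}+s_{t-1}h,y_{t-1})-\hat\xi_t\bigr]/s_t .$$
In each component the constant coefficient has modulus at most $(K+1)(8K)^{-b}/s_t\le1/4$. The others have absolute sum at most $Ks_{t-1}/s_t=1/8$, because $s_{t-1}\le1$. All coefficients are computed from the rough trajectory in constant depth.

Apply Lemma 7 with $m$ the least power of two that is at least $\log(1/\eta)$, so $m=O(T)$. This gives the endpoint of the exact trajectory from $\hat\xi_0$ within $\eta$, in depth $O(\log T)$ and size $T^{O(n)}$.

*Chaining.* Pass each corrected endpoint to the next block. After $t$ cycles in all, the error at a block boundary is at most $tK^t\eta\le\min(\varepsilon,\delta)$. This maintains the hypothesis on $\hat\xi_0$ and gives the required accuracy. One block has depth
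$$\lceil b/a\rceil\bigl(\mu a+O(\log b)\bigr)+O(\log T)=\mu b+o(b),$$
so the total depth is $\mu T+o(T)$. The exponent in the size does not depend on $\mu$. Letting $\mu$ decrease to $\lambda^+$ slowly enough with $T$ proves (a). $\square$

### B.2 The lower bound

Fix $T$ and put $\lambda'=\lambda-\min(\lambda/4,1/T)$.

*An expanding segment.* For every $R$ there are a trajectory and a unit vector $v$ with $\|J_{R,0}v\|\ge2^{\lambda R}$. Put $v_t=J_{t,0}v$, and let $\tau\le R$ maximize $2^{-\lambda't}\|v_t\|$. Then
$$S_1^\tau\ge\|v_\tau\|\ge2^{(\lambda-\lambda')R},$$
so $\tau>T$ when $R$ is large. Keep the $T$ cycles that end at $\tau$, renumber them and rescale $v$. This gives a trajectory with $\xi_0\in F(\Xi\times Y)$ and vectors $v_t=J_{t,0}v_0$ such that
$$\|v_T\|=1,\qquad\|v_t\|\le\omega_t:=2^{-\lambda'(T-t)}\quad(0\le t\le T).$$

*Separation to a fixed distance.* Choose $r>0$ such that $\Xi$ contains the closed $r$-neighbourhood of $F(\Xi\times Y)$. Let $0<\theta\le\min(r,1)/2$. Perturb the initial state by $h_0=\theta v_0$ and keep the inputs. The perturbation satisfies $h_{t+1}=J_th_t+e_t$ with $\|e_t\|\le c\|h_t\|^2$.

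We claim that $\|h_t-\theta v_t\|\le\theta\omega_t/2$ for all $t\le T$. If this holds for $s<t$, then $\|h_s\|\le2\theta\omega_s$. Apply (2) with $\mu=5\lambda/4$, and note that $2\lambda'-\mu\ge\lambda/4$. We obtain
$$\|h_t-\theta v_t\|\le4cC_\mu\theta^2\sum_{s<t}2^{\mu(t-s)}\omega_s^2\le\frac{4cC_\mu}{2^{\lambda/4}-1}\,\theta^2\omega_t^2 .$$
This closes the induction for a small $\theta$ that does not depend on $T$. Hence
$$0<\|h_0\|\le\min(\theta,\,2\theta\,2^{-\lambda T}),\qquad\|h_T\|\ge\theta/2 .$$

*Degree.* Put $\varepsilon_0=\theta/8$, and take a circuit of depth $L$ and accuracy $\varepsilon\le\varepsilon_0$. Fix the inputs $y_k$ and restrict the initial state to the segment $\xi_0+sh_0/\|h_0\|$ with $|s|\le r$. Some output coordinate is then a polynomial $p$ of degree at most $2^L$ with $|p(\|h_0\|)-p(0)|\ge\theta/4$. It is bounded by $M=1+\max_\Xi\|\xi\|$ on $[-r,r]$.

Bernstein's inequality gives $|p'|\le2^{L+1}M/r$ on $[-r/2,r/2]$. Therefore $2^L\ge r2^{\lambda T}/(16M)$, which proves (b). $\square$

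## Appendix C: Window Circuits and Proof of Theorem 2

Theorems 2(a) and 3 both rest on the next proposition. It turns an estimate of one fixed accuracy into an estimate of any accuracy.

**Proposition 8.** *Let $F$ be polynomial, let $\Xi$ and $Y$ be compact, and let $C_0\ge1$ and $0<\gamma_0<1$. There is $\delta_0>0$, depending only on these data, such that a set $\mathcal T$ of finite trajectories in $\Xi\times Y$ has window circuits whenever the following hold.*

*(P1) Every trajectory of $\mathcal T$ satisfies $\|J_{t,s}\|\le C_0\gamma_0^{t-s}$.*

*(P2) There are $b$ and a polynomial map $\psi$ such that $\|\psi(y_{k-b},\dots,y_{k-1})-\xi_k\|\le\delta_0$ for $k\ge b$ on every trajectory of $\mathcal T$.*

*The total precision of circuit B satisfies the bound in Theorem 2(a).*

*Proof.* Choose $t_0$ with $C_0\gamma_0^{t_0}\le1/8$, and enlarge $b$ so that $b\ge t_0$. Let $\hat\xi_k$ be the estimate in (P2) for $k\ge b$, and let $\hat\xi_k=\Phi_k(\xi_0,y)=\xi_k$ for $k<b$. Each $\hat\xi_k$ is computed by a circuit of bounded size. The conditions imposed on $\delta_0\le1$ below do not involve $b$, $\psi$ or $\mathcal T$.

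**Circuit A.** For $s\in(0,1]$ put $h_k=(\xi_k-\hat\xi_k)/s$. Then $h_{k+t_0}=\varphi(h_k)$, where
$$\varphi(h)=\bigl[\Phi_{t_0}(\hat\xi_k+sh,y_k,\dots,y_{k+t_0-1})-\hat\xi_{k+t_0}\bigr]/s .$$
In each component, the constant, linear and higher coefficients have absolute sums at most
$$C_1\delta_0/s,\qquad1/8+C_1\delta_0,\qquad C_1s,$$
respectively. Here $C_1\ge1$ depends only on $F,\Xi,Y,t_0$, and the middle bound uses (P1). Take $s=1/(8C_1)$ and require $\delta_0\le s^2$. The three bounds then sum to at most $1/2$, and $\|h_k\|\le1$.

Let $m$ be the least power of two with $m\ge\log(2/\varepsilon)$. Apply Lemma 7 at the times $T-mt_0,\dots,T-t_0,T$. If $T<mt_0$, the earliest nonnegative time in this list is below $t_0$. There $h=0$, so we may pad with zero maps.

The output $\hat\xi_T+s\tilde h$, with $\tilde h$ the result of the lemma, is within $\varepsilon/2$ of $\xi_T$. The depth is $\log m+O(1)=\log\log(1/\varepsilon)+O(1)$, and the window has length $mt_0+b$.

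Now use precision $p$ on every level. Each coefficient has error $O(2^{-p})$. The matrix of Lemma 7 and all its powers have norm at most 1, so one squaring turns an error $e\le1$ in norm into at most $3e+|\mathcal S|^22^{-p}$. After $\log m$ squarings the error is $O(m^2|\mathcal S|^22^{-p})$. Hence $p=\log(1/\varepsilon)+O(\log\log(1/\varepsilon))$ suffices.

**Circuit B.** The matrices $J_k$ are uniformly bounded. If they undergo small enough complex perturbations, every product of $t_0$ consecutive ones still has norm at most $1/2$. So there are $\delta_1>0$, $C_2\ge1$ and $\gamma_1\in(0,1)$ such that
$$\|J'_{t-1}\cdots J'_s\|\le C_2\gamma_1^{t-s}\quad\text{whenever all }\|J'_k-J_k\|\le\delta_1.\tag{4}$$

*The target.* Put $q_0=\lceil\log(2/\varepsilon)/\log(1/\gamma_1)\rceil$, $q=\min(T,q_0)$ and $k_0=T-q$. Compute the rough estimates with errors at most $\delta_0$, so that they are within $2\delta_0$ of the true states. If $k_0>0$, let $v^*_0$ be the computed value of $\hat\xi_{k_0}$, errors included. If $k_0=0$, let $v_0^*=\xi_0$, an input that is read afresh whenever it is needed. Define $v^*_j=F(v^*_{j-1},y_{k_0+j-1})$.

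The difference $v_j^*-\xi_{k_0+j}$ evolves by Jacobians averaged along segments. For small $\delta_0$, induction with (4) gives
$$\|v^*_j-\xi_{k_0+j}\|\le2C_2\delta_0\gamma_1^j\le\gamma_1^j .$$
The difference is zero if $k_0=0$. In both cases $\|v^*_q-\xi_T\|\le\varepsilon/2$.

*The equation.* For $v=(v_1,\dots,v_q)\in\mathbb C^{nq}$ put $\mathcal R(v)_j=v_j-F(v_{j-1},y_{k_0+j-1})$, with $v_0=v^*_0$. Then $\mathcal R(v^*)=0$ and $\mathcal R'(v)=I-\mathbf J(v)$, where $\mathbf J(v)$ carries the Jacobians on its first block subdiagonal.

By (4), $\|\mathbf J(v)^i\|\le C_2\gamma_1^i$ both at $v^*$ and at the rough trajectory, provided $\delta_0$ is small. Thus $D=\mathcal R'(v^*)$ satisfies $\|D^{-1}\|\le\kappa:=C_2/(1-\gamma_1)$. On the unit ball around $v^*$ the map $\mathcal R'$ is $C_3$-Lipschitz, with $C_3$ independent of $q$.

*The iteration.* Update a pair $(v,B)$ by
$$v^+=v-B\mathcal R(v),\qquad B^+=2B-B\mathcal R'(v^+)B.\tag{5}$$
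Put $E=I-BD$ and $\theta=\max(\|v-v^*\|,\|E\|)$. Expanding (5) gives
$$v^+-v^*=E(v-v^*)-B\bigl(\mathcal R(v)-D(v-v^*)\bigr),$$
$$E^+=E^2+B\bigl(\mathcal R'(v^+)-D\bigr)(I-E).$$
For small $\theta$ we have $\|B\|\le2\kappa$. It follows that $\|v^+-v^*\|\le(1+\kappa C_3)\theta^2$ and $\|E^+\|\le\theta^2+4\kappa C_3\|v^+-v^*\|$.

One iteration has at most $2\lceil\log(d+1)\rceil+3$ levels and $O(q^3)$ gates. Its operands are bounded and its sums have $O(q)$ terms, so errors at precision $p$ are amplified by at most a polynomial in $q$. Hence there are constants $C_4\ge1$ and $c$ such that
$$\theta^+\le C_4\theta^2+(2q)^c2^{-p}\tag{6}$$
whenever $C_4\theta\le1/4$ and $(2q)^c2^{-p}\le1$.

*The start.* Let $v$ be the rough trajectory and let $B=\sum_{i<i_0}\mathbf J(v)^i$. Then $\|v-v^*\|\le(2+2C_2)\delta_0$ and
$$E=\mathbf J(v)^{i_0}+B(\mathcal R'(v)-D),\qquad\|E\|\le C_2\gamma_1^{i_0}+\kappa C_3\|v-v^*\|.$$
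A large constant $i_0$ and a small $\delta_0$ give $C_4\theta\le1/8$. This stage has constant depth. At precision $O(\log 2q)$ it therefore yields $C_4\theta_0\le1/4$.

*The count.* Run iteration $i=0,1,\dots$ at precision $2^{i+1}+2+\log C_4+c\log 2q$, enlarging $c$ if needed to keep the schedule nondecreasing. By (6) and induction, $C_4\theta_i\le2^{-2^i-1}$.

Stop after $i_1$ iterations, where $2^{i_1}$ is the least power of two that is at least $\log(1/\varepsilon)$. Then $v_q$ is within $\varepsilon/2$ of $v_q^*$, and so within $\varepsilon$ of $\xi_T$. Since $\sum_{i<i_1}2^{i+1}<4\log(1/\varepsilon)$, the total precision is as stated. The depth and size bounds follow, and the window has length $q_0+b$. $\square$

**Proof of Theorem 2(a).** Inequality (2) with $\mu\in(\lambda,0)$ gives (P1). Fix $\xi^\circ\in\Xi$ and take $\psi=\Phi_b(\xi^\circ,\cdot)$. Since $\Xi$ is convex, the error of $\psi$ is at most $S_b\operatorname{diam}\Xi$. This is below $\delta_0$ for large $b$, which gives (P2). $\square$

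**Proof of Theorem 2(b).** The upper bound is circuit A. For the lower bound, parametrize the segment affinely as $y(s)$ with $s\in[-1,1]$. Let $\phi(s)$ be a non-polynomial coordinate of $\xi^\star(y(s))$.

Each equilibrium lies in $\operatorname{int}\Xi$, and its Jacobian has spectral radius below one. By the implicit function theorem, $\phi$ is analytic near $[-1,1]$. Its graph is locally semialgebraic, so $\phi$ is an algebraic function. It therefore continues along every complex path that avoids a certain finite set.

We claim that there are a path $\mathcal C$ starting in $(-1,1)$ and a constant $c>0$ such that every polynomial differs from the continuation of $\phi$ by at least $c$ somewhere on $\mathcal C$. There are two cases.

- If $\phi$ is not rational, continuation around some loop based at a generic point of $(-1,1)$ changes its value. A polynomial returns to its original value, which proves the claim.
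- If $\phi$ is rational, it has a finite pole $s_0$ of some order $j\ge1$. Let $\mathcal C$ lead to a small circle about $s_0$ and run around it. For every polynomial $p$, the integral of $(s-s_0)^{j-1}(p-\phi)$ over that circle has the same nonzero value, which proves the claim.

Take a circuit of depth $L$ and accuracy $\varepsilon$. Fix $\xi_0$ and feed it the constant input $y(s)$. For $T\ge C\log(1/\varepsilon)$, the state $\xi_T$ is within $\varepsilon$ of the equilibrium. The circuit thus gives a polynomial $p$ of degree at most $2^L$ with $|p-\phi|\le2\varepsilon$ on $[-1,1]$.

Cover $\mathcal C$ by a fixed finite chain of overlapping discs, on each of which the continuation of $\phi$ is holomorphic and bounded. Bernstein's growth bound gives $|p-\phi|\le K^{2^L}$ on these discs, for a constant $K>1$. Apply the two-constants theorem in each disc in turn. This gives $|p-\phi|\le(2\varepsilon)^\vartheta K^{2^L}$ along $\mathcal C$, for a fixed $\vartheta>0$. Hence
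$$2^L\log K\ge\vartheta\log\frac1{2\varepsilon}+\log c .$$
Together with $L\ge0$, this gives $L\ge\log\log(1/\varepsilon)-C$ after enlarging $C$. $\square$

## Appendix D: Proof of Theorem 3

Partition $P$ according to $(x,\xi)$. For a vector $v$ in the controller's state space write $|v|_P=\|(0,v)\|_P$, and use the same symbol for the induced matrix norm. Completing the square gives
$$|v+P_{22}^{-1}P_{21}a|_P\le\|(a,v)\|_P.\tag{7}$$

*Step 1: a gain on the uploaded command.* Let $\mathcal K$ be the closure of the set of pairs $(\xi,g(x,H(\xi),w))$ with $x\in X$, $\xi\in\operatorname{int}\Xi$ and $w\in\mathcal W$. It is compact. At each of these pairs, the certificate gives $\|\partial_\xi G_w\,v\|_P\le\gamma|v|_P$. By (7),
$$|\partial_\xi F_0(\xi,y)+\Gamma H'(\xi)|_P\le\gamma\qquad\text{for }\ \Gamma=\partial_yF_0\,\partial_ug+P_{22}^{-1}P_{21}\partial_uf .$$
These matrices $\Gamma$ are bounded. By taking limits, every point of $\mathcal K$ admits a matrix $\Gamma$ with this inequality.

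Put $\gamma_0=(1+\gamma)/2$. The strict inequality $|\partial_\xi F_0+\Gamma H'|_P<\gamma_0$ is open in $(\xi,y,\Gamma)$ and convex in $\Gamma$. A partition of unity gives a continuous $\Gamma(\xi,y)$ that satisfies it on $\mathcal K$, and Weierstrass's theorem then gives a polynomial one. Define
$$F(\xi,(y,u))=F_0(\xi,y)+\Gamma(\xi,y)\bigl(H(\xi)-u\bigr).\tag{8}$$
Then $|\partial_\xi F|_P<\gamma_0$ on the compact set $\{(\xi,y,H(\xi)):(\xi,y)\in\mathcal K\}$, and hence on a uniform neighbourhood of it.

*Step 2: perturbed runs.* For $\nu\le1$, a *$\nu$-run* is a finite sequence of states $(x_k,\xi_k)\in X\times\operatorname{int}\Xi$ whose transitions satisfy
$$\|u_k-H(\xi_k)\|\le\nu,\quad x_{k+1}=f(x_k,u_k,w_k),\quad y_k=g(x_k,u_k,w_k),\quad\xi_{k+1}=F(\xi_k,(y_k,u_k)).$$
All uploads $(y_k,u_k)$ lie in a fixed compact set $Y$. The maps $f$ and $g$ are uniformly Lipschitz in $u$ on $U$. So $y_k$ is within $O(\nu)$ of $g(x_k,H(\xi_k),w_k)$, and every such transition from a state in $X\times\Xi$ satisfies
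$$\|(x_{k+1},\xi_{k+1})-G_{w_k}(x_k,\xi_k)\|_P\le C_5\nu.\tag{9}$$

For small $\nu$, Step 1 gives $|\partial_\xi F|_P\le\gamma_0$ along every $\nu$-run. This is (P1), with $C_0$ given by the equivalence of norms. Let $\delta_0$ be the constant of Proposition 8 for these data. It does not depend on $\nu$.

*Step 3: a rough estimate.* Take $b$ consecutive cycles from each of two $\nu$-runs, the second marked by primes, and number them from zero. Let $\omega$ and $\omega'$ be their windows of uploads, and put $\sigma=\|\omega-\omega'\|$. Then $\|H(\xi'_j)-u_j\|\le\nu+\sigma$, so
$$f(x_j,H(\xi'_j),w_j)=x_{j+1}+O(\nu+\sigma),\qquad g(x_j,H(\xi'_j),w_j)=y'_j+O(\nu+\sigma).$$
By (8), $\xi'_{j+1}=F_0(\xi'_j,y'_j)+O(\nu)$. The plant of the first run and the controller of the second thus nearly close the loop:
$$G_{w_j}(x_j,\xi'_j)=(x_{j+1},\xi'_{j+1})+O(\nu+\sigma).$$
Both $(x_j,\xi_j)$ and $(x_j,\xi'_j)$ lie in $X\times\Xi$. The certificate and (9) give
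$$|\xi_{j+1}-\xi'_{j+1}|_P\le\gamma|\xi_j-\xi'_j|_P+O(\nu+\sigma).$$
Iterating, with a constant $C_6$ independent of $b$ and $\nu$,
$$\|\xi_b-\xi'_b\|\le C_6\bigl(\gamma^b+\nu+\|\omega-\omega'\|\bigr).\tag{10}$$

Choose $b$ and $\nu_1\in(0,1]$ such that $C_6(\gamma^b+\nu_1)\le\delta_0/2$ and (P1) holds for $\nu_1$-runs. For each coordinate $i$ define
$$\psi^0_i(\omega)=\inf\bigl\{\xi'_{b,i}+C_6\|\omega-\omega'\|\bigr\},$$
where the infimum is over all windows $\omega'$ of $\nu_1$-runs and their endpoints $\xi'_b$. If there are no such windows, (P2) is vacuous. Otherwise $\psi_i^0$ is finite and Lipschitz.

By (10), on the window of any $\nu_1$-run the value of $\psi^0_i$ lies in $[\xi_{b,i}-\delta_0/2,\ \xi_{b,i}]$. A polynomial within $\delta_0/2$ of $\psi^0$ on $Y^b$ then satisfies (P2). By Proposition 8, the controller trajectories of $\nu_1$-runs have window circuits.

*Step 4: closing the loop.* At cycle $k$ the coordinator evaluates either window circuit, at accuracy a small constant multiple of $\varepsilon$, and applies $H$ to the result. This adds a constant number of levels at precision $O(\log(1/\varepsilon))$, so the costs of Definition 1 are preserved. On a $\nu_1$-run the released value is within $\varepsilon$ of $H$ at the run's current controller state.

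For the analysis, let $\xi^{\mathrm{enc}}_k$ follow (8) exactly, starting from $\xi_0$ and driven by the actual uploads. The coordinator never stores this state. Let $d_k$ be the $P$-distance between $(x^{\mathrm{enc}}_k,\xi^{\mathrm{enc}}_k)$ and the state of the exact loop. Put $\nu=\varepsilon+\bar\zeta$, and choose $\nu_0\le1/4$ such that $2\nu_0\le\nu_1$ and $2C_5\nu_0/(1-\gamma)<\rho$.

We show by induction that the encrypted loop up to cycle $k$ is a $\nu$-run and that $d_k\le C_5\nu/(1-\gamma)$. Both hold at $k=0$. Suppose they hold at $k$. Then the window circuit is correct, so $\|u_k-H(\xi^{\mathrm{enc}}_k)\|\le\nu$. By (9) and the certificate,
$$d_{k+1}\le\gamma d_k+C_5\nu\le\frac{C_5\nu}{1-\gamma}<\rho .$$
The next state therefore lies in the interior of $X\times\Xi$, and the run extends by one cycle. Equivalence of norms gives the stated bound on the plant state. $\square$
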